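\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Event-Triggered Control of Unknown Time-Delay Systems: How Many Updates Is a Model Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two ways of scheduling the updates of a given state feedback for a time-invariant time-delay system with $m$ inputs. One scheduler knows the plant and its initial history. The other is an event trigger that measures the state exactly and knows the feedback and an upper bound on the delay. For linear plants with arbitrary discrete and distributed state delays, the trigger matches any exponential decay rate, minimum inter-event time and update budget that the informed scheduler can guarantee. The cost is at most $m^2+1$ additional updates over the infinite horizon and a larger overshoot constant. The reason is that at most $m^2$ well-timed updates reveal the future trajectory under every admissible schedule, even when the plant cannot be identified. For nonlinear plants with known bounds on the linear part and on a quadratic remainder, and for affine budgets, the cost is $O(\log t)$ updates up to time $t$ and a polynomial factor in the decay estimate. This holds locally, and globally under input-to-state stability. No deterministic trigger can improve the logarithmic order. Two examples illustrate the results.
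\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{T}{he} purpose of event-triggered control is to obtain a required closed-loop performance from few control updates. Following \cite{Tabuada}, most designs start from a feedback that is robust to measurement errors, and update it whenever the sampling error reaches a threshold. One then proves stability and excludes \emph{Zeno behavior}, the accumulation of updates in finite time. Such an analysis does not tell us how far the resulting number of updates is from the least possible.

For time-delay systems, even the exclusion of Zeno behavior is delicate. The delayed terms can drive the state through zero, and a threshold proportional to the state then fails \cite{ZG}. Zhang, Gharesifard and Braverman \cite{ZGB} overcame this by adding an exponentially decaying term to the threshold, which gives a rule that does not use the value of the delay. They later showed that this rule preserves Lyapunov stability and is free of Zeno behavior for every exponent \cite{Note}. Other designs check the triggering condition at sampling instants \cite{BP} or use Halanay-type inequalities \cite{Zhang}. The tables in \cite{ZGB} show that the number of updates depends strongly on the tuning. This raises the question studied here: how many more updates does a trigger need, if it knows neither the delays nor the dynamics, than the best scheduler that knows everything?

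Parts of this question have been considered separately, mostly without delays. Given a model, near-maximal average inter-sample times can be computed for linear systems \cite{GMM}, and limits on the advantage over periodic sampling are known \cite{AH}. Without a model, stability can be secured by adapting the sampling period \cite{IKL} or by designing the trigger from data \cite{DPT,CDBT}, and communication can be reduced by learning a predictor \cite{ST}. To our knowledge, the excess over the best informed schedule has not been bounded for time-delay systems. Identifying the plant first is not an option in general. The delay kernel is an infinite-dimensional unknown, and identifiability results require controllability-type conditions and suitably rich inputs \cite{OBRD,Belkoura}. A trigger cannot choose its inputs. It chooses only the times at which the given feedback is evaluated.

\textit{Statement of Contributions.} We consider time-invariant plants with $m$ inputs. The trigger measures the state exactly and continuously, and knows the feedback and an upper bound on the delay.
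\begin{itemize}
\item For linear plants, at most $m^2$ probing updates suffice to predict the future trajectory exactly, under every schedule with a prescribed minimum inter-event time (Theorem~\ref{Th.pred}). No controllability or excitation condition is needed. Under perturbations, the prediction error obeys a H\"older estimate that is uniform over plants of bounded norm.
\item Consequently, any decay rate, minimum inter-event time and update budget that can be guaranteed with full knowledge of a linear plant can be guaranteed without it. The cost is $m^2+1$ updates in total and a larger overshoot constant (Theorem~\ref{Th.lin}).
\item For nonlinear plants with known bounds on the linear part and on a quadratic remainder, and for affine budgets, the cost is $O(\log t)$ updates and a polynomial factor in the decay estimate (Theorem~\ref{Th.nl}). The result is local, and becomes global under input-to-state stability (Corollary~\ref{Cor}). The order $\log t$ is optimal among deterministic triggers (Theorem~\ref{Th.low}).
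\end{itemize}
Unlike the rule of \cite{ZGB}, our trigger stores a finite piece of the trajectory and searches over models and schedules. We bound communication and make no claim about computational cost.

Several ingredients have antecedents. The determinant argument in Lemma~\ref{L.window} is classical in the study of small solutions and observability \cite{Henry,LO}. Lemma~\ref{L.words} is a quantitative form of the subspace iteration used for switched systems \cite{SGL}. Predicting all trajectories from one is the theme of \cite{WRMD}, and online experiments that raise a rank at each step appear in \cite{vW}. Planning within the known part of a model in order to reach the unknown part goes back to \cite{KS}.

Section~\ref{Sec2} formulates the problem and proves two lemmas. Section~\ref{Sec3} contains the algorithm and the main results. Examples follow in Section~\ref{Sec4}, and Section~\ref{Sec5} lists open questions.

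\section{Preliminaries}\label{Sec2}

We write $\|\cdot\|$ for the Euclidean norm and for operator norms. Throughout, $\tau>0$ is a known upper bound on the delay, and $\mathcal{C}_\tau$ is the space of continuous functions from $[-\tau,0]$ to $\R^n$ with the supremum norm $\|\cdot\|_\tau$. As usual, $x_t(s)=x(t+s)$ for $s\in[-\tau,0]$; see \cite{HVL} for the basic theory.

Consider the sampled-data system
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f(x_t,k(x(t_i)))+w(t), & t\in[t_i,t_{i+1}),\\
x_0=\varphi\in\mathcal{C}_\tau,
\end{cases}
\end{equation}
where $f:\mathcal{C}_\tau\times\R^m\to\R^n$ and $k:\R^n\to\R^m$ are Lipschitz on bounded sets, and $w$ is a bounded measurable disturbance. The linear case is
\begin{equation}\label{lin}
\dot x(t)=\A x_t+Bu(t)+w(t),\qquad u(t)=Kx(t_i).
\end{equation}
Here $\A:\mathcal{C}_\tau\to\R^n$ is any bounded linear map, so it may contain infinitely many discrete delays as well as distributed ones. The gain $K\in\R^{m\times n}$ is known, while $\A$ and $B$ are not.

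A \emph{schedule} is a finite or infinite sequence $0=t_0<t_1<\cdots$ with no finite accumulation point. If it is finite, the last input is held forever. Let $N(t)$ be the number of updates in $[0,t]$. We fix a required minimum inter-event time $h>0$ and call a schedule \emph{admissible} if $t_{i+1}-t_i\ge h$ for all $i$. A \emph{triggering rule} generates a schedule by deciding deterministically, from its design parameters and the restriction of $x$ to $[0,t]$, whether to update at time $t$.

\begin{definition}[Feasible Specification]\label{D.spec}
A specification is a triple $(M,b,\mathcal{N})$, where $M\ge1$, $b>0$, and the budget $\mathcal{N}:[0,\infty)\to[1,\infty)$ is nondecreasing. It is feasible with radius $a\in(0,\infty]$ if, for $w=0$ and every $\varphi$ with $\|\varphi\|_\tau\le a$, some admissible schedule gives
\[
\|x(t)\|\le Me^{-bt}\|\varphi\|_\tau,\quad N(t)\le\mathcal{N}(t)\quad\text{for all }t\ge0.
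\]
\end{definition}

The schedule in this definition may depend on the plant and on $\varphi$ in any way. Hence every guarantee of this form, whether obtained by periodic, self-triggered or event-triggered sampling, is a feasible specification. For linear plants the radius is immaterial, by scaling.

\begin{definition}[Input-to-State Stability]\label{D.iss}
The pair $(f,k)$ is input-to-state stable (ISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$ such that, for every $\varphi$ and every piecewise continuous $\epsilon$, the solution of $\dot x=f(x_t,k(x+\epsilon))$ exists for all $t\ge0$ and satisfies
\[
\|x(t)\|\le\beta(\|\varphi\|_\tau,t)+\gamma\Big(\sup_{0\le s\le t}\|\epsilon(s)\|\Big).
\]
\end{definition}

The Lyapunov functional assumption of \cite{ZGB} implies this property.

The first lemma says that, under a constant input, an output that is small on one window of fixed length remains small up to exponential growth. The constant depends on neither the solution nor the output map.

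\begin{lemma}\label{L.window}
Let $z:[-\tau,\infty)\to\R^\nu$ be continuous and satisfy $\dot z(t)=\mathcal{L}z_t+z_*$ for $t>0$, where $\mathcal{L}$ is linear, $\|\mathcal{L}\|\le\ell$, and $z_*$ is constant. Let $y=Ez+y_*$, with any matrix $E$ and constant $y_*$. Then
\[
\|y(t)\|\le Ce^{Ct}\max_{0\le s\le\nu\tau+1}\|y(s)\|\quad\text{for all }t\ge0,
\]
where $C$ depends only on $\nu$, $\tau$ and $\ell$.
\end{lemma}

\begin{proof}
By projecting on unit vectors, we may assume that $y$ is scalar. Let $Y$ be the maximum on the right. Write $\mathcal{L}z_t=(\mu*z)(t)$, where $\mu$ is a matrix of measures on $[0,\tau]$, each of total variation at most $\ell$. Extend $z$ and $y$ by zero to the left of $-\tau$, and regard them as distributions.

The derivative $\partial$ and convolution with scalar measures all commute. So the matrix $\mathcal{M}=\partial I-\mu$ satisfies $(\adj\mathcal{M})\mathcal{M}=(\det\mathcal{M})I$. The function $\mathcal{M}z$ is constant on $(0,\infty)$, and the entries of $\adj\mathcal{M}$ are supported in $[0,(\nu-1)\tau]$. Hence $(\det\mathcal{M})z$ is constant on $(\nu\tau,\infty)$. It follows that $\mathcal{D}y=0$ there, where
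\[
\mathcal{D}:=\partial\det\mathcal{M}=\partial^{\nu+1}+\sum_{j=1}^{\nu}\partial^j\mu_j
\]
and the $\mu_j$ are measures on $[0,\nu\tau]$ of total variation at most $C$.

Let $y_0$ and $y_1$ be the restrictions of $y$ to $[0,\nu\tau+1)$ and $[\nu\tau+1,\infty)$, extended by zero. Values of $y$ at negative times do not affect $\mathcal{D}y$ on $(\nu\tau,\infty)$, so $\mathcal{D}y_1=-\mathcal{D}y_0$ on that interval. Take a smooth function $\chi$ equal to $0$ for $t\le\nu\tau+1/3$ and to $1$ for $t\ge\nu\tau+2/3$. Since $\mathcal{D}y_1$ is supported in $[\nu\tau+1,\infty)$, the Leibniz rule gives, on all of $\R$,
\[
\mathcal{D}y_1=-\chi\,\mathcal{D}y_0=\sum_{j=0}^{\nu+1}\partial^jg_j,
\]
where the functions $g_j$ vanish for $t<0$ and are bounded by $CY$. Integrate this identity $\nu+1$ times and use $t^j/j!\le e^t$. For almost every $t\ge0$ we obtain
\[
|y_1(t)|\le CYe^t+C\int_0^te^{t-s}|y_1(s)|\dd s.
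\]
Gronwall's inequality and the continuity of $y$ finish the proof.
\end{proof}

The second lemma shows that short matrix products control long ones. Given a set of vectors $g\in\R^m$ and a set of $m\times m$ matrices $\Gamma$, a \emph{word of length $l$} is a vector $\Gamma_l\cdots\Gamma_2g$ formed from them.

\begin{lemma}\label{L.words}
Suppose that all the vectors and matrices have norm at most one, and let $\rho$ be a seminorm with $\rho(v)\le\|v\|$. Let $0\le\eta\le1$. If $\rho(W)\le\eta$ for all words $W$ of length at most $m$, then every word $W$ of length $l$ satisfies
\[
\rho(W)\le\sqrt m\,(m^m+l)\,\eta^{1/(m+1)}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\eta>0$. Put $\zeta=\eta^{1/(m+1)}$. We build orthonormal vectors $e_1,e_2,\dots$ with span $U$, starting from $U=\{0\}$. As long as some vector $g$ or $\Gamma e_i$ has distance more than $\zeta$ from $U$, we append its normalized component orthogonal to $U$. This stops after at most $m$ steps.

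By induction, $e_i$ is a linear combination of words of length at most $i$, with coefficients whose absolute values sum to at most $(m/\zeta)^i$. Therefore $\rho(e_i)\le(m/\zeta)^m\eta=m^m\zeta$. For $v\in U$ with $\|v\|\le1$, we get $\rho(v)\le\sqrt m\,m^m\zeta$, and the stopping condition gives $\dist(\Gamma v,U)\le\sqrt m\,\zeta$. By induction on $l$, a word of length $l$ lies within $l\sqrt m\,\zeta$ of $U$. Its projection on $U$ has norm at most one, and the claim follows.
\end{proof}

\section{Event-Triggered Control Algorithm}\label{Sec3}

We begin with a probing rule for system \eqref{lin}. Its parameters are a norm bound $L\ge\max\{1,\|K\|\}$, a scale $r>0$, and a relative perturbation level $\delta\in[0,1]$. Set
\begin{gather*}
H=2n\tau+h+1,\qquad S=6m^2H,\\
\delta_p=\delta^{1/(m+1)^p},\qquad\alpha=(m+1)^{-m-1}.
\end{gather*}
Thus $\delta=\delta_0\le\delta_1\le\cdots$ and $\delta_{m+1}=\delta^\alpha$.

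A \emph{model} is a pair $\hat P=(\hat\A,\hat B)$ with $\|\hat\A\|,\|\hat B\|\le L$. It is \emph{consistent at time $s$} if
\[
\|\dot x(t)-\hat\A x_t-\hat Bu(t)\|\le\delta r\quad\text{for a.e. }t\in[\tau,s].
\]
This is a convex constraint on $\hat P$ and involves only measured data.

A \emph{continuation from $\sigma$} is a set of update times $s_1<s_2<\cdots$ in $[\sigma+h,\infty)$ that are at least $h$ apart. Given a model and a continuation, the \emph{prediction} $\hat x$ is the solution of \eqref{lin} with $\hat P$ in place of $(\A,B)$ and with $w=0$, started from the measured history $x_\sigma$ and the held input $u(\sigma)$. Its input is denoted by $\hat u$. The predicted and actual \emph{jumps} are
\[
\hat v_i=\hat u(s_i)-\hat u(s_i^-),\qquad v_i=u(s_i)-u(s_i^-).
\]

The rule maintains a subspace $V_p\subset\R^m$ of jumps whose effect has been learned, and tries to produce a jump outside it.

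\smallskip
\noindent\textbf{Probing rule.} Update at $t_0=0$ and hold the input until $\sigma_0=\tau+H$. Put $V_0=\{0\}$. For $p=0,1,\dots$, do the following.
\begin{itemize}
\item[1)] Choose a model $\hat P_p$ that is consistent at time $\sigma_p$.
\item[2)] A \emph{test} is a continuation $s_1<\dots<s_j$ from $\sigma_p$ with $1\le j\le m$ and $s_j\le\sigma_p+2mH$. It is \emph{informative} if the last jump predicted by $\hat P_p$ satisfies
\begin{equation}\label{informative}
\dist(\hat v_j,V_p)>r\,\delta_{p+1}^{\,m+1-j}.
\end{equation}
If no test is informative, stop and return $\sigma=\sigma_p$ and $\hat P_p$.
\item[3)] Otherwise, execute an informative test with the least possible $j$, and hold the input until $\sigma_{p+1}=s_j+H$. Put $V_{p+1}=V_p+\R\hat v_j$.
\end{itemize}
Here and below, choices are resolved in any fixed manner.

\begin{theorem}\label{Th.pred}
Suppose that in \eqref{lin} we have $\|\A\|,\|B\|\le L$, $\|\varphi\|_\tau\le r$ and $\|w(t)\|\le\delta r$. The probing rule stops at a time $\sigma\le S-h$. It makes at most $m^2$ updates after $t_0$, and all its updates are at least $h$ apart. For every continuation from $\sigma$, the prediction of the returned model satisfies
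\begin{equation}\label{pred}
\|x(t)-\hat x(t)\|\le C_0\,r\,\delta^\alpha e^{C_0(t-\sigma)}\quad\text{for all }t\ge\sigma,
\end{equation}
where $C_0$ depends only on $n,m,\tau,h,L$.

If $\delta=0$, the prediction is exact, and the rule can be run without knowledge of $L$ or $r$.
\end{theorem}

\begin{proof}
The plant $P=(\A,B)$ is always consistent, so step 1) is possible. Since $\dim V_p=p$, at most $m$ tests are executed, each with at most $m$ updates. Moreover, $\sigma\le2H+m(2m+1)H\le S-h$. The spacing of the updates holds by construction.

To prove \eqref{pred}, we scale so that $r=1$. The letter $C$ denotes constants that depend only on $n,m,\tau,h,L$. By Gronwall's inequality, the state up to time $S$ and the predicted jumps of all tests are bounded by $C$.

\emph{Step 1: comparison of a model with the plant.} By the \emph{response} of a model we mean its undisturbed solution under a prescribed input. Gronwall's inequality gives the following fact.
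\begin{itemize}
\item[(F)] If a model is consistent at time $s'\le S$ and $\tau\le s\le s'$, then its response from $x_s$ to the actual input stays within $C\delta$ of $x$ on $[s,s']$.
\end{itemize}

Fix $p$ and a model $\hat P$ consistent at $\sigma_p$. Let $G(t)v$ and $\hat G(t)v$ be the responses of $P$ and $\hat P$ to the constant input $v$, from zero history at time $0$. Both are zero for $t\le0$. Define
\[
\Delta=G-\hat G,\qquad\rho(v)=\max_{0\le t\le H}\|\Delta(t)v\|.
\]
The seminorm $\rho$ depends on $\hat P$, and $\rho(v)\le C\|v\|$. The pair $(Gv,\hat Gv)$ solves an equation of dimension $2n$ with constant forcing, so Lemma~\ref{L.window} yields
\begin{equation}\label{step}
\|\Delta(t)v\|\le Ce^{Ct}\rho(v)\quad\text{for all }t\ge0.
\end{equation}

Let $d(t)$ be the difference of the responses of $P$ and $\hat P$ from $x_{\sigma_p}$ to the constant input $u(\sigma_p)$. We claim that
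\begin{equation}\label{free}
\|d(t)\|\le C\delta e^{C(t-\sigma_p)}\quad\text{for all }t\ge\sigma_p.
\end{equation}
Indeed, the actual input is constant on $[\sigma_p-H,\sigma_p]$. Start both responses at $\sigma_p-H$ instead. By (F), both are within $C\delta$ of $x$ on this interval, so by Lemma~\ref{L.window} their difference obeys a bound of the form \eqref{free}. Restarting them from $x_{\sigma_p}$ changes each history by at most $C\delta$, and hence each response by at most $C\delta e^{L(t-\sigma_p)}$. This proves \eqref{free}.

Now start both models from $x_{\sigma_p}$ and apply the same input, with initial value $u(\sigma_p)$ and jumps $v_i$ at times $s_i$. By linearity, the responses differ by
\begin{equation}\label{super}
d(t)+\sum_{s_i<t}\Delta(t-s_i)v_i.
\end{equation}
We deduce that, for every continuation from $\sigma_p$,
\begin{equation}\label{error}
\|x(t)-\hat x(t)\|\le Ce^{C(t-\sigma_p)}\Big(\delta+\sum_{s_i<t}\rho(\hat v_i)\Big).
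\end{equation}
To see this, let $\tilde x$ be the response of $P$ to the predicted input $\hat u$. By \eqref{step}--\eqref{super}, $\tilde x-\hat x$ satisfies a bound of the form \eqref{error}. The difference $z=x-\tilde x$ has zero history and solves $\dot z=\A z_t+B(u-\hat u)+w$, where
\[
\|u(t)-\hat u(t)\|\le L\sup_{[\sigma_p,t]}\big(\|z\|+\|\tilde x-\hat x\|\big).
\]
Gronwall's inequality gives \eqref{error}.

\emph{Step 2: each test teaches one direction.} We show by induction on $p$ that every model consistent at $\sigma_p$ satisfies
\begin{equation}\label{learned}
\rho(v)\le C\big(\delta_p\|v\|+\dist(v,V_p)\big)\quad\text{for all }v\in\R^m.
\end{equation}
This is clear for $p=0$. Suppose it holds for $p$, and that the test $s_1<\dots<s_j$ is executed. Let $\hat v_i$ be the jumps predicted by $\hat P_p$, and put
\[
\eta=\delta_{p+1}^{\,m+2-j}\ge\delta_p\ge\delta.
\]
By the minimality of $j$, no proper initial part of the test is informative. Hence $\dist(\hat v_i,V_p)\le\eta$ for $i<j$. By \eqref{learned}, $\rho(\hat v_i)\le C\eta$ for $i<j$ and for every model consistent at $\sigma_p$. Applying \eqref{error} to $\hat P_p$ on $[\sigma_p,s_j]$, we find that the actual jumps satisfy
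\begin{equation}\label{jumps}
\|v_i-\hat v_i\|\le C\eta\quad\text{for all }i\le j.
\end{equation}

Now take any model consistent at $\sigma_{p+1}$, and let $\rho$, $\Delta$ and $d$ refer to it. It is also consistent at $\sigma_p$, so $\rho(v_i)\le C\eta$ for $i<j$. By (F), the expression \eqref{super}, formed with the actual jumps, has norm at most $C\delta$ on $[s_j,s_j+H]$. By \eqref{step} and \eqref{free}, all its terms other than $\Delta(t-s_j)v_j$ have norm at most $C\eta$ there. Therefore $\rho(v_j)\le C\eta$, and \eqref{jumps} gives $\rho(\hat v_j)\le C\eta$.

By \eqref{learned}, the projection of $\hat v_j$ on $V_p$ has seminorm at most $C\eta$ as well. So a unit vector $e\in V_{p+1}$ orthogonal to $V_p$ satisfies
\[
\rho(e)\le\frac{C\eta}{\dist(\hat v_j,V_p)}\le C\delta_{p+1}.
\]
The last inequality follows from \eqref{informative} if $\delta>0$, and from $\eta=0$ if $\delta=0$. This proves \eqref{learned} for $p+1$. There are at most $m$ steps, so the constants remain of the stated kind.

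\emph{Step 3: from tests to all continuations.} From now on, $\hat P$ is the returned model. For a finite nonempty continuation $\pi$, let $\hat v(\pi)$ be its last predicted jump. No test is informative, so \eqref{learned} gives
\begin{equation}\label{stop}
\rho(\hat v(\pi))\le C\delta_m\quad\text{for every test }\pi.
\end{equation}
Here we used $\delta_{p+1}\le\delta_m$ if $p<m$, and $V_p=\R^m$ if $p=m$.

Let $\hat x^0$ be the prediction with no further updates, and set
\[
g(\theta)=K\hat x^0(\sigma+\theta)-u(\sigma),\qquad\Gamma(\theta)=K\hat G(\theta)-I.
\]
Along any continuation, linearity gives
\begin{equation}\label{rec}
\hat v_j=g(s_j-\sigma)+\sum_{i<j}\Gamma(s_j-s_i)\hat v_i.
\end{equation}
For $\pi=\{s_1<\dots<s_l\}$, let $\theta_1=s_1-\sigma$ and $\theta_i=s_i-s_{i-1}$ be its gaps, and define the word
\[
W(\pi)=\Gamma(\theta_l)\cdots\Gamma(\theta_2)g(\theta_1).
\]
Iterating \eqref{rec} and then using inclusion--exclusion, we obtain
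\begin{align}
\hat v(\pi)&=\sum_{\pi'}W(\pi'),\label{expand}\\
W(\pi)&=\sum_{\pi'}(-1)^{|\pi\setminus\pi'|}\,\hat v(\pi'),\label{invert}
\end{align}
where $\pi'$ ranges over the subsets of $\pi$ that contain $s_l$.

Suppose first that all gaps lie in $J=[h,h+H]$. If $l\le m$, every such $\pi'$ is a test, so \eqref{stop} and \eqref{invert} give $\rho(W(\pi))\le C\delta_m$. The functions $g$ and $\Gamma$ are bounded by $C$ on $J$. After dividing $g$, $\Gamma$ and $\rho$ by constants, Lemma~\ref{L.words} therefore gives $\rho(W(\pi))\le C^l\delta^\alpha$ for every $l\ge1$.

Next allow arbitrary gaps $\theta_i\ge h$. Fix $t\in[0,H]$ and all gaps but one. As a function of the remaining gap $\theta_i$, the vector $\Delta(t)W(\pi)$ is an affine output of a response of $\hat P$ to a constant input. By Lemma~\ref{L.window}, applied from time $h$, its norm is at most $Ce^{C\theta_i}$ times its maximum over $\theta_i\in J$. Treating the gaps in turn, we get
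\[
\rho(W(\pi))\le C^le^{C(s_l-\sigma)}\delta^\alpha.
\]
The sum \eqref{expand} has $2^{l-1}$ terms, and $l\le(s_l-\sigma)/h$. Hence $\rho(\hat v_l)\le Ce^{C(s_l-\sigma)}\delta^\alpha$ along every continuation. The sum in \eqref{error} has at most $(t-\sigma)/h$ terms, and \eqref{pred} follows.

Finally, let $\delta=0$. Then $r$ does not appear in the rule. If the norm constraint on the models is dropped, the rule still chooses at most $m+1$ of them. The argument above applies with any $L$ that bounds these models, the plant and $K$, and gives $\hat x=x$.
\end{proof}

\begin{remark}
The returned model need not equal the plant. The theorem says that no continuation can reveal a difference when $\delta=0$.

Exact prediction requires at least $m$ updates after $t_0$ in the worst case, so the count is optimal for $m=1$. Take $n=m$, $\tau=1$, $K=I$, $B=0$ and distinct $\omega_i\in(0,\pi/2)$. The function $x_i(t)=e^{-t\omega_i\cot\omega_i}\sin\omega_it$ vanishes at $0$ and solves
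\[
\dot x_i(t)=-\frac{\omega_ie^{-\omega_i\cot\omega_i}}{\sin\omega_i}\,x_i(t-1).
\]
After fewer than $m$ further updates, some unit vector $e$ is orthogonal to every input used. The plant with $B=ee^\top$ then produces the same data. Since the $x_i$ are linearly independent on every half-line, a later update at a time when $e^\top x\ne0$ separates the two plants.
\end{remark}

We can now bound the value of a model for linear plants.

\begin{theorem}\label{Th.lin}
For every specification $(M,b,\mathcal{N})$ there is a triggering rule, depending only on the specification and on $K$, $\tau$ and $h$, with the following property. Let \eqref{lin}, with $w=0$, be any plant for which the specification is feasible. Then, for every $\varphi$, the rule generates an admissible schedule, and for all $t\ge0$,
\begin{align*}
N(t)&\le\mathcal{N}(t)+m^2+1,\\
\|x(t)\|&\le Me^{(\|\A\|+\|BK\|+b)S}\,e^{-bt}\|\varphi\|_\tau.
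\end{align*}
\end{theorem}

\begin{proof}
Run the probing rule with $\delta=0$, and put $t_*=\sigma+h\le S$. Then execute a continuation that starts with an update at $t_*$ and, for all $s\ge0$, has at most $\mathcal{N}(s)$ updates in $[t_*,t_*+s]$ and satisfies
\[
\|\hat x(t_*+s)\|\le Me^{-bs}\|\hat x_{t_*}\|_\tau.
\]
By Theorem~\ref{Th.pred}, $\hat x=x$ for every continuation. So such a continuation exists, by feasibility and time invariance, and the true solution obeys the same estimate. There are at most $m^2+1$ updates before $t_*$. Up to that time, Gronwall's inequality gives $\|x_t\|_\tau\le e^{(\|\A\|+\|BK\|)S}\|\varphi\|_\tau$. Both bounds follow.
\end{proof}

\begin{remark}
The budget is arbitrary; it may be sublinear or bounded. It also need not be supplied in advance. At time $\sigma$ the trigger knows the whole map from continuations to trajectories. It can therefore optimize any criterion of the future trajectory and update times just as well as an informed scheduler that takes over at that moment.
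\end{remark}

We turn to nonlinear plants, for which we assume the following.

\begin{assumption}\label{A1}
There are a known matrix $K$, a known constant $L\ge\max\{1,\|K\|\}$, and unknown $\A$, $B$ of norm at most $L$, such that
\[
\|f(\phi,k(\xi))-\A\phi-BK\xi\|\le L\max\{\|\phi\|_\tau,\|\xi\|\}^2
\]
whenever $\|\phi\|_\tau\le1$ and $\|\xi\|\le1$.
\end{assumption}

Such an $L$ exists, with $K=k'(0)$, if $f$ and $k$ vanish at the origin and have Lipschitz derivatives near it. At amplitude $r$, the nonlinearity is a small relative perturbation, and Theorem~\ref{Th.pred} gives accurate predictions over a horizon proportional to $\ln(1/r)$. As the state decays exponentially, these horizons grow geometrically. This is the source of the logarithm in the next theorem.

\begin{theorem}\label{Th.nl}
Fix a specification $(M,b,\mathcal{N})$ with $\mathcal{N}(t)=Rt+c$, and a radius $a>0$. There are $r_*\in(0,1)$ and $C>0$, depending only on $n,m,\tau,h,L,M,b,c,a$, with the following property. For $0<r_0\le r_*$ and $0\le\bar w\le r_0^2$, there is a triggering rule that depends only on these data and on $K$ and $R$, such that the following holds.

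Let \eqref{sys} be any plant that satisfies Assumption~\ref{A1} and for which the specification is feasible with radius $a$. If $\|\varphi\|_\tau\le r_0$ and $\|w(t)\|\le\bar w$, then the schedule is admissible and, for all $t\ge0$,
\begin{align}
\|x(t)\|&\le C(1+t)^Ce^{-bt}r_0+C\sqrt{\bar w},\label{nl.x}\\
N(t)&\le Rt+C\ln(2+t)+\frac{Ct}{\ln(1/\bar w)}.\label{nl.N}
\end{align}
The last term is absent if $\bar w=0$.
\end{theorem}

\begin{proof}
With $C_0$ from Theorem~\ref{Th.pred}, put
\begin{gather*}
\Lambda=2L+L^2,\qquad\kappa=\min\Big\{\frac1{10\Lambda},\frac{\alpha}{4(C_0+b)}\Big\},\\
M_1=2e^{\Lambda S},\qquad M_2=(MM_1+2)e^{b(S+\tau)}.
\end{gather*}
The rule works in epochs. An epoch starts with an update at a time $s$ and has a scale $r\le r_*$ such that $\|x_s\|_\tau\le r$ and $\bar w\le r^2$. The first epoch has $s=0$ and $r=r_0$. Set $T=\kappa\ln(1/r)$. We take $r_*\le1/e$ small enough for the inequalities below, and so that $T\ge2h$ and $M_1r\le a$.

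\emph{One epoch.} Under any schedule, $\|x(t)\|\le2re^{\Lambda(t-s)}$ as long as the right side is less than one. For $t\le s+S+T$, this bound is at most $M_1r^{0.9}\le r^{0.8}$. On that interval, $x$ therefore solves \eqref{lin} with a perturbation of size at most $Lr^{1.6}+r^2\le r^{1.5}$.

Run the probing rule from time $s$ with scale $r$ and $\delta=\sqrt r$. Let it stop at time $\sigma$, and put $t_*=\sigma+h\le s+S$. Then $\|x_t\|_\tau\le M_1r$ on $[s,t_*]$. By causality, \eqref{pred} holds as long as the perturbation bound does. So, for every continuation and $\sigma\le t\le t_*+T$,
\begin{equation}\label{close}
\|x(t)-\hat x(t)\|\le C_0r^{1+\alpha/2}e^{C_0(T+h)}\le re^{-bT}.
\end{equation}
The same is true of the solution obtained by switching $w$ off at time $\sigma$.

The rule now selects a continuation that starts with an update at $t_*$ and, for all $\theta\in[0,T]$, has at most $R\theta+c$ updates in $[t_*,t_*+\theta]$ and satisfies
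\[
\|\hat x(t_*+\theta)\|\le(MM_1+1)re^{-b\theta}.
\]
To see that one exists, switch $w$ off at $\sigma$, apply feasibility to the resulting history at $t_*$, and use \eqref{close}. Applying \eqref{close} to the actual solution gives $\|x(t_*+\theta)\|\le(MM_1+2)re^{-b\theta}$.

The next epoch starts at the first selected update time in $[t_*+T-h,t_*+T]$, or at $t_*+T$ if there is none. Call this time $s'$. In both cases the updates remain at least $h$ apart, $s'-s\ge T$, and
\begin{equation}\label{epoch}
\|x_t\|_\tau\le M_2re^{-b(t-s)}\quad\text{for }s\le t\le s'.
\end{equation}
The next scale is
\[
r'=\max\big\{M_2re^{-b(s'-s)},\sqrt{\bar w}\big\}.
\]
Its first entry is at most $M_2r^{1+b\kappa}\le r^{1+b\kappa/2}$. Hence $r'\le r$, and the conditions for starting an epoch hold again.

\emph{All epochs.} Let epoch $i\ge0$ start at time $s^{(i)}$ with scale $r_i$. While $r_i>\sqrt{\bar w}$, we have
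\[
r_i=r_0M_2^{\,i}e^{-bs^{(i)}},\qquad\ln(1/r_i)\ge(1+b\kappa/2)^i.
\]
Such an epoch lasts at least $\kappa(1+b\kappa/2)^i$. So at most $C\ln(2+t)$ of them start by time $t$, and during them \eqref{epoch} gives the first term of \eqref{nl.x}.

Once the scale equals $\sqrt{\bar w}>0$, it stays there. Then \eqref{epoch} gives the second term of \eqref{nl.x}, and each epoch lasts at least $(\kappa/2)\ln(1/\bar w)$.

Finally, the number of updates in an initial part of an epoch is at most $R$ times its length plus $c+m^2+1$. Summing over epochs proves \eqref{nl.N}.
\end{proof}

The time-dependent threshold of \cite{ZGB} needs no model either, and it makes the result global.

\begin{corollary}\label{Cor}
Let the plant and specification be as in Theorem~\ref{Th.nl}, let $w=0$, and suppose that $(f,k)$ is ISS. Update whenever
\[
\|x(t_i)-x(t)\|=e^{-bt}\quad\text{or}\quad t-t_i=1.
\]
At the first update time $t_i\ge\tau$ with $\|x_{t_i}\|_\tau\le r_*$, switch to the rule of Theorem~\ref{Th.nl} with $r_0=\|x_{t_i}\|_\tau$ and $\bar w=0$, or stop updating if $r_0=0$. Then, for every $\bar r>0$, there is $\bar C$ such that $\|\varphi\|_\tau\le\bar r$ implies
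\begin{align*}
\|x(t)\|&\le\bar C(1+t)^Ce^{-bt}\|\varphi\|_\tau,\\
N(t)&\le Rt+C\ln(2+t)+\bar C.
\end{align*}
The inter-event times are at least $1/\bar C$ before the switch and at least $h$ after it. In particular, the closed loop is globally asymptotically stable and free of Zeno behavior.
\end{corollary}

\begin{proof}
Before the switch, the sampling error is at most $e^{-bt}\le1$. By ISS, $\|x_t\|_\tau\le X:=\bar r+\beta(\bar r,0)+\gamma(1)$, so $\|\dot x\|$ is bounded by a constant $X'$. The inter-event times up to time $t$ are therefore at least $\min\{1,e^{-bt}/X'\}$. Applying ISS from time $t/2$ gives
\[
\|x(t)\|\le\beta(X,t/2)+\gamma(e^{-bt/2}).
\]
Hence the switch occurs by a time that is uniform in $\|\varphi\|_\tau\le\bar r$. As in \cite{Note}, the Lipschitz property and Gronwall's inequality bound $\|x_t\|_\tau$ by a constant multiple of $\|\varphi\|_\tau$ up to that time. Theorem~\ref{Th.nl} covers the remaining time. If $r_0=0$, the solution stays at zero.
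\end{proof}

The last theorem shows that the logarithm cannot be removed, even without delays. A quadratic nonlinearity can hide information arbitrarily close to the origin.

\begin{theorem}\label{Th.low}
Let $n=2$, $m=1$ and $h=0.1$. There are a constant $M$ and a family of ISS plants that satisfy Assumption~\ref{A1} with common $K$ and $L$, such that the following hold for $w=0$.
\begin{itemize}
\item[1)] The specification with overshoot $M$, rate $b=1$ and budget $\mathcal{N}\equiv3$ is feasible with radius $1$ for every plant in the family.
\item[2)] For every triggering rule and every $r\in(0,1]$, there is a plant in the family whose solution from $\varphi\equiv(0,r)$ is either unbounded or satisfies $N(t)\ge\log_4t-O(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
For each $1$-Lipschitz function $\omega:\R\to[0,1]$, consider
\begin{gather*}
\dot x_1=x_1+\psi(x_2)+u,\quad\dot x_2=-x_2,\quad u=-2x_1(t_i),\\
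\psi(\xi)=\xi^2\big(100\cos(100\ln|\xi|)+\omega(-\ln|\xi|)\big),
\end{gather*}
with $\psi(0)=0$. The function $\psi$ is Lipschitz on bounded sets, and $|\psi(\xi)|\le101\xi^2$. So Assumption~\ref{A1} holds with $L=101$. With a measurement error, the first equation reads $\dot x_1=-x_1+\psi(x_2)-2\epsilon_1$, which gives ISS.

1) Put $q(t)=\psi(x_2(t))$ and
\begin{equation}\label{Psi}
\Psi(t)=-\int_t^\infty e^{t-s}q(s)\dd s,\qquad y=x_1-\Psi.
\end{equation}
Then $\dot y=y+u$. The cosine term contributes to $\Psi(t)$ the product of $x_2(t)^2$ and a sinusoid of frequency $100$ and amplitude $100/\sqrt{10009}>0.99$. The term with $\omega$ contributes at most $x_2(t)^2/3$ in absolute value. Hence $|\Psi|\le2x_2^2$, and $\Psi$ has a zero in every interval of length $0.1$.

Let $y^0$ be the function $y$ when only the update at $t_0$ is made. It is monotone, so it does not change sign on one of the intervals $[1,3]$ and $[3,5]$. Choose a zero $t_2$ of $\Psi$ in the second half of that interval. Choose also zeros $t'\in[t_2-1,t_2-0.9]$ and $t''\in[t_2-0.2,t_2-0.1]$.

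Make one update at a time $t_1\in[t',t'']$. The value $y(t_2)$ depends continuously on $t_1$. When $\Psi(t_1)=0$, the new input is $-2y^0(t_1)$, and
\[
y(t_2)=(2-e^{t_2-t_1})\,y^0(t_1).
\]
The first factor is negative at $t_1=t'$ and positive at $t_1=t''$. So some $t_1$ gives $y(t_2)=0$, and then $x_1(t_2)=0$ as well. An update at $t_2$ sets $u=0$, after which $y\equiv0$ and $x_1=\Psi$. These three updates are at least $0.1$ apart. Gronwall's inequality on $[0,5]$ and the bound on $\Psi$ give an absolute constant $M$.

2) Since $x_2(t)=re^{-t}$, we may specify $\omega$ by
\[
\omega(t-\ln r)=\sum_{j\ge0}\varepsilon_j\max\{0,1-|t-4^j-1|\},
\]
with $\varepsilon_j\in\{0,1\}$. By causality, the solution on $[0,4^{j+1}]$ depends only on $\varepsilon_0,\dots,\varepsilon_j$. We choose these in turn.

If some value of $\varepsilon_j$ leads to an update in $[4^j,4^{j+1})$, take it. Otherwise both values lead to the same input up to time $4^{j+1}$, and the two values of $x_1(4^{j+1})$ differ by at least
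\[
r^2e^{-2(4^j+2)}\,e^{4^{j+1}-4^j-2}=r^2e^{4^j-6}.
\]
In that case, take the value that gives the larger $|x_1(4^{j+1})|$. If the second case occurs infinitely often, the solution is unbounded. If not, all but finitely many of the intervals $[4^j,4^{j+1})$ contain an update.
\end{proof}

\section{Illustrative Examples}\label{Sec4}

\begin{example}
Consider the first example of \cite{ZGB},
\[
\dot x(t)=-0.1x(t-16)+u(t),\qquad u(t)=-0.2x(t_i),
\]
with $\tau=16$ and $b=0.03$.
\end{example}

We check that $M=1.2$ and $\mathcal{N}(t)=t/5+1$ are feasible with $h=5$. Sample with period $5$. For $0\le s\le5$,
\[
x(t_i+s)=\Big(1-\frac s5\Big)x(t_i)-0.1\int_{t_i}^{t_i+s}x(t-16)\dd t.
\]
Put $y(t)=e^{bt}x(t)$, $Y=1.2\|\varphi\|_\tau$ and $\vartheta=s/5$. Suppose that $|y|\le Y$ up to time $t_i$ and that $|y(t_i)|\le0.88Y$, as is the case for $i=0$. By convexity, $e^{bs}\le1+0.17\vartheta$ and $0.1e^{16b}(e^{bs}-1)/b\le0.88\vartheta$. Hence
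\[
|y(t_i+s)|\le0.88Y\big(1+0.17\vartheta(1-\vartheta)\big),
\]
which gives both hypotheses for $i+1$.

Theorem~\ref{Th.lin} thus provides a rule with decay rate $0.03$, inter-event times of at least $5$, and $N(t)\le t/5+3$. About the loop, the rule is told only the gain and that the delay is at most $16$. For comparison, the inter-event time certified in \cite{ZGB} for the same $b$ is $3.59\times10^{-3}$, although the simulations there are far better than that certificate. Any smaller feasible budget is also met to within two updates.

\begin{example}
Let $\mu$ be an unknown signed measure on $[0,1]$ of total variation at most one, and consider
\begin{align*}
\dot x_1(t)&=x_1(t)+\int_{[0,1]}x_2(t-s)\dd\mu(s)-2x_1(t_i),\\
\dot x_2&=-x_2+100x_3,\qquad\dot x_3=-100x_2-x_3.
\end{align*}
\end{example}

Let $q(t)$ be the integral term and define $\Psi$ by \eqref{Psi}. Both are bounded by $e^{1-t}\|\varphi\|_\tau$. For $t\ge1$, both are $e^{-t}$ times a sinusoid of frequency $100$, so $\Psi$ has a zero in every subinterval of $[1,5]$ of length $0.1$. The argument in part 1) of Theorem~\ref{Th.low} applies unchanged. It shows that $b=1$ and $\mathcal{N}\equiv3$ are feasible with $h=0.1$ and an absolute constant $M$, using update times that depend on $\mu$ and $\varphi$.

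By Theorem~\ref{Th.lin}, a single rule therefore stabilizes all of these open-loop unstable plants exponentially with at most five updates in total. For the similar nonlinear family of Theorem~\ref{Th.low}, no triggering rule can keep all solutions bounded with finitely many updates.

\section{Conclusions}\label{Sec5}

We have bounded the number of control updates that knowledge of a time-invariant time-delay plant can save. Given exact state measurements and a bound on the delay, it is at most $m^2+1$ for linear plants, if a larger overshoot is accepted. For nonlinear plants satisfying Assumption~\ref{A1} and affine budgets, it is of order $\log t$ in the worst case, if a polynomial factor in the decay estimate is accepted.

Several questions remain open. The least number of probing updates lies between $m$ and $m^2$. The exponent $\alpha$ and the overshoot constants have not been optimized, and the latter grow exponentially with the delay bound. An efficient method for the search over models and schedules is needed for implementation. Finally, Lemma~\ref{L.window} relies on time invariance, so the time-varying plants allowed in \cite{ZGB} require a different approach.

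\end{document}
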